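# The exact convergence rate of the refined minimum average variance ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive the first-order expansion and limit law of the refined minimum average variance ensemble estimator of a central subspace, in every structural dimension $d$. With bandwidth $h$, its error consists of two explicit biases, of orders $h^4$ and $h^2/(nh^d)$, and two asymptotically independent normal terms, of orders $n^{-1/2}$ and $1/(nh^{d/2+1})$. The term $\log n/(nh^d)$ in the bound of Yin and Li (2011) does not occur. With a suitable bandwidth the estimator is therefore $\sqrt n$-consistent for $d\le6$, rather than $d\le3$, and has rate $n^{-4/(d+2)}$ for larger $d$. We show that these rates are sharp for this estimator. Two derivatives of the model suffice, the ensemble may grow at any speed, and the expansion also holds for the output of alternating least squares.

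## 1. Introduction

Sufficient dimension reduction [Li (1991), Cook (1998)] replaces a predictor $X\in\mathbb R^p$ by a few linear combinations that retain all its information about a response $Y\in\mathbb R^s$. The target is the central subspace $\mathcal S_{Y|X}$, the smallest subspace such that $Y$ and $X$ are independent given the projection of $X$ onto it. We write $d$ for its dimension and $B_0$ for a semiorthogonal basis.

Xia et al. (2002) proposed the minimum average variance estimator (MAVE) and its refinement (RMAVE), which find the directions in $E(Y|X)$ by local linear regression. Xia (2007) and Wang and Xia (2008) reached the whole central subspace by transforming the response. Yin and Li (2011) unified these methods by applying RMAVE to an ensemble of $m$ random transformations. Their main result, Theorem 6.2, which we read as a bound in probability, is

$$
\|\hat B\hat B^\top-B_0B_0^\top\|=O_P\{h^4+\log n/(nh^d)+n^{-1/2}\}.\tag{1.1}
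$$

Here $h\propto n^{-1/(d+4)}$, and first $n$ and then $m$ tend to infinity. No bandwidth makes this bound of order $n^{-1/2}$ unless $d\le3$.

Similar restrictions appear elsewhere in the theory of local linear methods. Xia (2007) proved asymptotic normality for $d\le3$ and suggested higher-order smoothing beyond that. The structure-adaptive estimator of Hristache et al. (2001) is $\sqrt n$-consistent for $d\le3$, and Dalalyan, Juditsky and Spokoiny (2008) reached $d=4$ up to a logarithm. The parametric rate is available in every dimension with higher-order kernels and smoothness that increases with $d$ [Ma and Zhu (2012)], or with a known predictor density [Yuan et al. (2023)]. The recent work of Pautrel and Portier (2026) concerns the optimization of the MAVE criterion.

In this paper we determine the error of the RMAVE ensemble itself. Its order is

$$
a_n=h^4+\frac{h^2}{nh^d}+\frac1{\sqrt n}+\frac1{nh^{d/2+1}},\tag{1.2}
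$$

and we identify the constant or limit law attached to each term. The consequences are as follows.

| Structural dimension | Bound (1.1) | Rate (1.2), best bandwidth |
|---|---|---|
| $d\le3$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $d=4,5,6$ | $n^{-4/(d+4)}\log n$ | $n^{-1/2}$ |
| $d\ge7$ | $n^{-4/(d+4)}\log n$ | $n^{-4/(d+2)}$ |

Kernel-based semiparametric estimators typically do have a bias of order $1/(nh^d)$ [Cattaneo and Jansson (2018)]. In RMAVE, conditional independence and a reflection symmetry of the local fits reduce it by the factor $h^2$. The last term of (1.2) comes from a degenerate $U$-statistic, as in the small bandwidth theory of Cattaneo, Crump and Jansson (2014) for average derivatives.

Section 2 describes the estimator and the assumptions. Sections 3 and 4 study the fluctuation and the mean of its estimating function. Section 5 proves the main theorem and extends it to the algorithm. Section 6 optimizes the bandwidth and proves sharpness, and Section 7 discusses the scope of the results.

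## 2. The RMAVE ensemble

Throughout, $1\le d<p$ are fixed, $d$ is known, and $|\cdot|$ is the Euclidean or Frobenius norm. An ensemble is a vector $F(y)$ of real transformations with $|F|\le1$. Both $F$ and its length may depend on $n$. We take $F$ to be nonrandom, and treat ensembles drawn independently of the data by conditioning. The characteristic function ensemble of Yin and Li (2011) is

$$
F(y)=m^{-1/2}(\cos T_k^\top y,\ \sin T_k^\top y)_{k\le m}.\tag{2.1}
$$

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$. Given a semiorthogonal $p\times d$ matrix $B$, complete it to an orthogonal matrix $(B,\bar B)$. Put $U_i=B^\top X_i$, $V_i=\bar B^\top X_i$, $F_i=F(Y_i)$ and $N=nh^d$. For a kernel $K$ and a trimming function $\rho$, let

$$
z_{ij}=\frac{U_i-U_j}h,\quad K_{ij}=K(z_{ij}),\quad \hat g_j=\frac1N\sum_iK_{ij},\quad \rho_j=\rho(\hat g_j),\quad w_{ij}=\frac{K_{ij}}{N\hat g_j}.
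$$

The objective function is

$$
\sum_j\rho_j\sum_iw_{ij}\,|F_i-a_j-b_j^\top\tilde B^\top(X_i-X_j)|^2.\tag{2.2}
$$

A *cycle* first minimizes (2.2) over $(a_j,b_j)$ with $\tilde B=B$. It then minimizes over $\tilde B$ and orthonormalizes the result. We call $B$ *stationary* if $\tilde B=B$ solves the second minimization. Xia (2007) refreshes the weights after each cycle, whereas Yin and Li (2011) iterate to convergence between refreshments. A fixed point of either scheme is stationary.

Let $\hat b_j$ and $\hat e_{ij}$ be the slopes and residuals from the first minimization. The residuals are orthogonal to $1$ and $U_i$ under the weights $w_{ij}$. Hence $B$ is stationary if and only if

$$
\frac1n\sum_j\rho_j\Big(\sum_iw_{ij}V_i\hat e_{ij}^\top\Big)\hat b_j^\top=0.\tag{2.3}
$$

For a spherical kernel, this property depends only on the span of $B$. We parametrize the subspaces near $\mathcal S_{Y|X}$ by $A\in\mathbb R^{(p-d)\times d}$, through

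$$
(B_A,\bar B_A)=(B_0,\bar B_0)\exp\begin{pmatrix}0&-A^\top\\A&0\end{pmatrix}.
$$

Then

$$
B_AB_A^\top-B_0B_0^\top=\bar B_0AB_0^\top+B_0A^\top\bar B_0^\top+O(|A|^2).\tag{2.4}
$$

For $U=B_A^\top X$ and $V=\bar B_A^\top X$, let $g_A$ be the density of $U$, and set

$$
r_A(u)=E(V|U=u),\quad\mu_A(u)=E\{F(Y)|U=u\},\quad\xi=V-r_A(U),\quad\varepsilon=F(Y)-\mu_A(U).
$$

Let $\Sigma_A,\Omega_A,\Xi_A,\Theta_A$ be the conditional means, given $U=u$, of $\xi\xi^\top$, $\varepsilon\varepsilon^\top$, $\xi\varepsilon^\top$, $\xi|\varepsilon|^2$, and let $\sigma_A^2=\operatorname{tr}\Omega_A$. At $A=0$ we write $r,\mu,\Sigma,\Omega,\sigma^2$. The columns of $\dot\mu$ are the gradients of the components $\mu^{(k)}$ of $\mu$, and $\rho_0=\rho(g_0)$. Our assumptions are these.

**(C1)** *Predictor.* The density $g$ of $X$ is twice continuously differentiable on $\mathbb R^p$. It and its first two derivatives decay faster than every power of $|x|$.

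**(C2)** *Response.* The law $P_u$ of $Y$ given $B_0^\top X=u$ is twice continuously differentiable in $u\in\mathbb R^d$ in total variation norm, with derivatives of at most polynomial growth.

**(C3)** *Identifiability.* The smallest eigenvalue of $M=E\{(\rho_0\dot\mu\dot\mu^\top)(B_0^\top X)\}$ is bounded away from zero for large $n$.

**(C4)** *Kernel and trimming.* $K$ is a spherically symmetric $C^\infty$ probability density supported in the unit ball of $\mathbb R^d$. The function $\rho$ is $C^\infty$, zero on $(-\infty,v_0]$ and positive on $(v_0,\infty)$, where $v_0>0$.

**(C5)** *Bandwidth.* For some $\epsilon>0$ and all large $n$, $h\le n^{-\epsilon}$ and $nh^{\max(d,4)}\ge n^\epsilon$.

Yin and Li (2011) assume bounded predictors and four derivatives of a conditional density. We allow unbounded predictors and use two derivatives, but take the user-chosen functions $K$ and $\rho$ to be smoother. The next lemma allows their iterated limit to be replaced by any sequence $m=m_n\to\infty$.

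**Lemma 2.1.** *Suppose that (C1), (C2) and (C4) hold, that $\{g_0>0\}$ is convex, and that $T_1,T_2,\ldots$ are i.i.d. with support $\mathbb R^s$. If $v_0$ is small enough, the ensemble (2.1) satisfies $\liminf_{m\to\infty}\lambda_{\min}(M)>0$ almost surely.*

*Proof.* The vectors $w$ with $\partial_wP_u=0$ on $\{g_0>v_0\}$ form a subspace. It decreases as $v_0\downarrow0$, so it is eventually constant. A nonzero vector in the limit would, by convexity, give a dimension reduction subspace of dimension $d-1$. The subspace is therefore trivial for small $v_0$.

Now $M=m^{-1}\sum_kM(T_k)$, where $M(t)$ is bounded, continuous and positive semidefinite. Thus $M\to EM(T_1)$ almost surely. If $w^\top EM(T_1)w=0$, then $w^\top M(t)w=0$ for all $t$. The signed measure $\partial_wP_u$ then has zero Fourier transform whenever $g_0(u)>v_0$, which forces $w=0$. ∎

## 3. Fluctuation of the estimating function

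Conditions (C1)–(C5) are in force in Sections 3–5. Put

$$
\delta=|A|,\qquad\eta=1/(nh^{d+2}).
$$

Constants and remainders are uniform in the ensemble and in $\delta\le\delta_1$, for a small constant $\delta_1$. We write $\|\cdot\|_q$ for the $L^q$ norm, $q\ge2$.

### 3.1. Localization

By (C1), $\sup_u|g_A-g_0|\le C\delta$. So $g_A\ge v_0/16$ on the compact set $D=\{g_0\ge v_0/8\}$. Each conditional moment in Section 2 is a polynomial in ratios

$$
g_A(u)^{-1}\int\pi(v)\,\phi(B_0^\top x)\,g(x)\,dv,\qquad x=B_Au+\bar B_Av,
$$

where $\pi$ is a polynomial and $\phi(u')$ is the integral of $1$, $F$ or $FF^\top$ against $P_{u'}$. These moments therefore have two bounded, equicontinuous derivatives in $(u,A)$ for $u\in D$. All conditional moments of $X$ given $U=u\in D$ are bounded.

At $A=0$, the variables $\xi$ and $\varepsilon$ are independent given $U$, so $\Xi_0$ and $\Theta_0$ vanish. Also, $B_0^\top X=U-A^\top V+O(\delta^2|X|)$. A Taylor expansion of $\mu(B_0^\top X)$ gives, on $D$,

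$$
\Xi_A=-\Sigma A\dot\mu+O(\delta^2),\qquad|\nabla\Xi_A|+|\Theta_A|+|\nabla\Theta_A|\le C\delta.\tag{3.1}
$$

For a fixed compactly supported Lipschitz function $\varphi$,

$$
\sup_{u,z',A}\Big|\frac1N\sum_i\varphi\Big(\frac{U_i-u}h,z'\Big)-g_A(u)\int\varphi(z,z')\,dz\Big|=o(1)\tag{3.2}
$$

outside an event whose probability is $O(n^{-q})$ for every $q$. To see this, restrict to $\max_i|X_i|\le n$ and apply Bernstein's inequality on a grid of polynomial size, using $N\ge n^\epsilon$.

Let $\zeta_{ij}=(1,z_{ij}^\top)^\top$, $S_j=N^{-1}\sum_iK_{ij}\zeta_{ij}\zeta_{ij}^\top$ and $\kappa_1=\int z_1^2K$. Choose two smooth cutoffs with values in $[0,1]$:

- $\tau$ equals one on $\{g_0\ge v_0/2\}$ and is supported in $\{g_0>v_0/4\}$.
- $\chi$ has compact support in the positive definite matrices and equals one near $\{t\operatorname{diag}(1,\kappa_1I):v_0/16\le t\le\sup_{u,A}g_A(u)\}$. It is invariant under a change of sign of the off-diagonal blocks.

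With $\Pi=(0,I_d)$, define

$$
R^j_{ik}=\frac{\chi(S_j)}{\hat g_j}\Big\{\frac{K_{ij}1(i=k)}N-\frac{K_{ij}K_{kj}\zeta_{ij}^\top S_j^{-1}\zeta_{kj}}{N^2}\Big\},\qquad
\ell_i^j=\frac{\chi(S_j)K_{ij}\Pi S_j^{-1}\zeta_{ij}}{Nh}.
$$

The symmetric matrix $R^j$ annihilates affine functions of the $U_i$. Both arrays vanish unless $c\le\hat g_j\le C$, and

$$
\sum_{i,k}|R^j_{ik}|\le C,\quad|\ell^j_i|\le\frac{CK_{ij}}{Nh},\quad\sum_i\ell_i^j=0,\quad\sum_i\ell_i^jU_i^\top=\chi(S_j)I.\tag{3.3}
$$

Put $\tau_j=\tau(U_j)$ and

$$
c_j=\sum_{i,k}R^j_{ik}V_iF_k^\top,\qquad b_j=\sum_i\ell_i^jF_i^\top,\qquad\Psi_n(A)=\frac1n\sum_j\tau_j\rho_jc_jb_j^\top.
$$

By (3.2), with probability tending to one, both cutoffs equal one whenever $\rho_j\ne0$. On that event $\Psi_n(A)$ is the left side of (2.3) for all $\delta\le\delta_1$. We write $\Psi_n^\circ=\Psi_n-E\Psi_n$.

### 3.2. Equicontinuity and asymptotic normality

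We pass from moments to suprema as follows.

**Lemma 3.1.** *Let $W_n$ be smooth random functions on $\{|A|\le\delta_1\}$. Suppose that $\|W_n(A)\|_q\le C_q$ and $\|\partial W_n(A)\|_q\le C_qn^C$ for all $A$ and $q$. Then $\sup_A|W_n(A)|=o_P(n^\vartheta)$ for every $\vartheta>0$.*

*Proof.* Let $k=d(p-d)<q$. The Gagliardo–Nirenberg inequality on the ball gives

$$
\sup|W_n|\le C_q\Big(\int|W_n|^q\Big)^{(1-k/q)/q}\Big(\int|W_n|^q+|\partial W_n|^q\Big)^{k/q^2}=O_P(n^{Ck/q}).
$$

Take $q$ large. ∎

The next proof deletes one observation at a time, in the manner of Efron and Stein (1981).

**Lemma 3.2.** *We have $\sup_{0<|A|\le\delta_1}|\Psi_n^\circ(A)-\Psi_n^\circ(0)|/|A|=o_P(1)$.*

*Proof.* Write $O_*(x)$ for a variable whose conditional $L^q$ norm given $U_1,\ldots,U_n$ is at most $C_qx$, for all $q$, when $U_j\in\operatorname{supp}\tau$.

Let $S_j^V,S_j^F,S_j^{VF}$ be the local averages $N^{-1}\sum_iK_{ij}(\cdot)$ of $\zeta_{ij}V_i^\top$, $\zeta_{ij}F_i^\top$, $V_iF_i^\top$. Then

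$$
c_j=\chi(S_j)\hat g_j^{-1}\{S_j^{VF}-(S_j^V)^\top S_j^{-1}S_j^F\},\qquad hb_j=\chi(S_j)\Pi S_j^{-1}S_j^F.\tag{3.4}
$$

These expressions do not change if $V_i$ and $F_i$ are centered at $r_A(U_j)$ and $\mu_A(U_j)$. The centered variables are $\xi_i+O(h)$ and $\varepsilon_i+O(h)$, where the $O(h)$ terms depend only on the $U$'s.

We apply the Marcinkiewicz–Zygmund inequality, whose constant in a Hilbert space is free of the dimension. When $\hat g_j\le C$, the centered $S_j^V$ and $S_j^F$ are $O_*(h+N^{-1/2})$, and the centered $S_j^{VF}$ is $O_*(\delta+h^2+N^{-1/2})$. Moreover,

$$
\begin{aligned}
c_j&=\frac{\chi(S_j)}{N\hat g_j}\sum_iK_{ij}\xi_i\varepsilon_i^\top+O_*(h^2+N^{-1})=O_*(\delta+h^2+N^{-1/2}),\\
b_j&=\chi(S_j)\dot\mu_A(U_j)+\sum_i\ell_i^j\varepsilon_i^\top+O(h)=O_*(1+\sqrt\eta).
\end{aligned}\tag{3.5}
$$

Let primes denote deletion of observation $k$, with $n$ and $N$ unchanged. A summand $j\ne k$ is affected only if $|z_{kj}|\le1$. In that case each local average changes by $O_*(1/N)$, and (3.4) gives

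$$
\begin{aligned}
c_j-c_j'&=N^{-1}\{\chi(S_j)\hat g_j^{-1}K_{kj}\xi_k\varepsilon_k^\top+O_*(\delta+h+N^{-1/2})\},\\
b_j-b_j'&=\ell_k^j\varepsilon_k^\top+(Nh)^{-1}O_*(h+N^{-1/2}).
\end{aligned}\tag{3.6}
$$

The total change $D_k=n(\Psi_n-\Psi_n')$ is

$$
D_k=\tau_k\rho_kc_kb_k^\top+\sum_{j\ne k}\tau_j\{(\rho_j-\rho_j')c_j'b_j^\top+\rho_j(c_j-c_j')b_j^\top+\rho_j'c_j'(b_j-b_j')^\top\}.\tag{3.7}
$$

Given $U_k$, the number of $j\ne k$ with $|z_{kj}|\le1$ is binomial with mean $O(N)$. Hence $\|D_k\|_q\le C_q(1+\sqrt\eta+\delta/h)$.

For a function $G$ of the sample, and any $G^{(k)}$ that do not involve observation $k$, Burkholder's inequality for the Doob martingale gives

$$
\|G-EG\|_q\le C_q\sqrt n\max_k\|G-G^{(k)}\|_q.\tag{3.8}
$$

Thus $\|\Psi_n^\circ(A)\|_q\le C_qs_n(A)$, where $s_n(A)=n^{-1/2}(1+\eta+\delta^2/h^2)^{1/2}$.

Next we bound derivatives in $A$. The $l$th derivative of an uncentered local average is at most

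$$
C_lh^{-l}N^{-1}\sum_i1(|z_{ij}|\le1)(1+|X_i|+|X_j|)^{l+1}.
$$

By (3.4), $\|\partial^l\Psi_n^\circ(A)\|_q\le C_{l,q}h^{-l-1}$. For fixed $l$ and $\vartheta$, Lemma 3.1 now shows that, with probability tending to one,

$$
|\Psi_n^\circ(A)|\le n^\vartheta s_n(A),\qquad|\partial^l\Psi_n^\circ(A)|\le n^\vartheta h^{-l-1}\qquad\text{for all }A.
$$

By (C5), $s_n(0)/h\le Cn^{-\epsilon/2}$. For $\delta\ge h$, the ratio in the lemma is therefore at most $Cn^{\vartheta-\epsilon/2}$.

For $\delta\le h$, use the interpolation inequality $|f'|\le C_l(t^{-1}\sup|f|+t^{l-1}\sup|f^{(l)}|)$ on segments of length $t=hn^{-\vartheta}$. It gives

$$
|\partial\Psi_n^\circ(A)|\le C_l\{n^{2\vartheta-\epsilon/2}+n^{-\vartheta(l-2)}h^{-2}\}.
$$

Since $h^{-2}\le\sqrt n$, it suffices to take $\vartheta<\epsilon/4$ and then $l$ large. ∎

At $A=0$, define $\psi_k=\rho_0(U_k)\xi_k\varepsilon_k^\top\dot\mu(U_k)^\top$ and

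$$
\omega_{ik}=\frac1{2\kappa_1}\,\frac{\rho_0}{g_0}\Big(\frac{U_i+U_k}2\Big)(K*K)(z_{ik})\,(\varepsilon_i^\top\varepsilon_k)(\xi_k-\xi_i)z_{ik}^\top.
$$

Let $Z_{1n}=n^{-1/2}\sum_k\psi_k$ and $Z_{2n}=(nh^{d/2})^{-1}\sum_{i<k}\omega_{ik}$, and put

$$
\Gamma_1=\int\rho_0^2g_0\,(\dot\mu\Omega\dot\mu^\top)\otimes\Sigma\,du,\qquad
\Gamma_2=\frac{\int z_1^2(K*K)^2dz}{4\kappa_1^2}\,I_d\otimes\int\rho_0^2\operatorname{tr}(\Omega^2)\Sigma\,du.
$$

These matrices are bounded and depend on $n$ only through $F$.

**Lemma 3.3.** *We have*

$$
\Psi_n^\circ(0)=n^{-1/2}\{Z_{1n}+\sqrt\eta\,Z_{2n}+o_P(1+\sqrt\eta)\}.
$$

*Along every subsequence on which $\Gamma_1$ and $\Gamma_2$ converge, $\operatorname{vec}Z_{1n}$ and $\operatorname{vec}Z_{2n}$ converge jointly to independent centered normal vectors, with the limits of $\Gamma_1$ and $\Gamma_2$ as covariances.*

*Proof.* We work on the event (3.2) for $A=0$, which is determined by the $U$'s. Its complement is negligible in $L^2$, because all moments involved are polynomially bounded.

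By (3.5), the first term of (3.7) and the terms containing $\rho_j-\rho_j'$ contribute $o(1+\sqrt\eta)$ in $L^2$. Substitute (3.5) and (3.6) in the others. Up to an error of the same order, $D_k$ equals

$$
\sum_{j\ne k}\frac{\tau_j\rho_j}{N\hat g_j}\Big[K_{kj}\xi_k\varepsilon_k^\top\dot\mu(U_j)^\top+\sum_{i\ne k}(\varepsilon_i^\top\varepsilon_k)\{K_{kj}\xi_k(\ell_i^j)^\top+K_{ij}\xi_i(\ell_k^j)^\top\}\Big].
$$

Sum over $j$, using (3.2) and the identities

$$
\int K(x)K(x+z)(x+z)\,dx=\tfrac12(K*K)(z)z=-\int K(x)K(x+z)x\,dx.
$$

The coefficients of $(\varepsilon_i^\top\varepsilon_k)\xi_k$ and $(\varepsilon_i^\top\varepsilon_k)\xi_i$ incur errors $o\{1/(Nh)\}$. These errors depend only on the $U$'s and are nonzero for $O(N)$ indices $i$. Terms with different $i$ are conditionally orthogonal, so

$$
\Big\|D_k-\psi_k-(Nh)^{-1}\sum_{i\ne k}\omega_{ik}\Big\|_2=o(1+\sqrt\eta).
$$

Applying (3.8) to $\Psi_n(0)-n^{-1/2}(Z_{1n}+\sqrt\eta Z_{2n})$ proves the expansion.

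For the limit law we follow the martingale method of Hall (1984). Replace $\psi$ and $\omega$ by arbitrary fixed linear functionals of them. The kernel $\omega_{ik}$ is symmetric and has mean zero given either observation. It vanishes unless $|U_i-U_k|\le2h$, and its moments given $(U_i,U_k)$ are bounded. By Rosenthal's inequality, the martingale differences

$$
n^{-1/2}\psi_k+(nh^{d/2})^{-1}\sum_{i<k}\omega_{ik}
$$

have fourth moments $O(n^{-2})$. The sum of their conditional variances is

$$
E\psi_1^2+\frac2{n^{3/2}h^{d/2}}\sum_{i<k}G_i+\frac1{n^2h^d}\sum_k\sum_{i,i'<k}G_{ii'},
$$

where $G_i$ and $G_{ii'}$ are the means of $\psi_k\omega_{ik}$ and $\omega_{ik}\omega_{i'k}$ over observation $k$.

The $G_i$ are centered and independent, with $L^2$ norm $O(h^d)$. The $G_{ii'}$, $i<i'$, are centered and orthogonal, with norm $O(h^{3d/2})$. Each of these two groups contributes $O_P(h^{d/2})$. The $G_{ii}$ are independent with norm $O(h^d)$, and contribute $\frac12h^{-d}E\omega_{12}^2+O_P(n^{-1/2})$.

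The substitution $U_1=U_2+hz$ shows that $\frac12h^{-d}\operatorname{var}(\operatorname{vec}\omega_{12})=\Gamma_2+o(1)$. Also $\operatorname{var}(\operatorname{vec}\psi_1)=\Gamma_1$. The martingale central limit theorem and the Cramér–Wold device finish the proof. ∎

## 4. Bias of the estimating function

Replacing a local design matrix by its mean costs $N^{-1/2}$, which can be much larger than the terms we seek. Lindeberg's replacement method shows that this cost nearly cancels between two similar designs.

**Lemma 4.1.** *Let $z_1,\ldots,z_k$, $k\le n$, be i.i.d., with a density equal to $h^d\pi$ on the unit ball. Let $\varphi$ be vector valued and vanish off that ball, and put $W=N^{-1}\sum_i\varphi(z_i)$. Define $W'$ likewise from $(\pi',\varphi')$. Suppose these four functions are bounded and $|\pi-\pi'|+|\varphi-\varphi'|\le\theta\le C$. If $\Phi$ has bounded first and second derivatives, then*

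$$
E\Phi(W)-E\Phi(W')=\Phi(EW)-\Phi(EW')+O(\theta^2+\theta N^{-1/2})=O(\theta).
$$

*Proof.* Take the two samples independent and exchange their summands one at a time. Let $W_i$ be the sum of the other summands at step $i$, so that $E|W_i-EW|\le C(\theta+N^{-1/2})$. The function

$$
G_i(x)=NE\{\Phi(W_i+x/N)-\Phi(W_i)\}-\partial\Phi(EW)x
$$

vanishes at zero and has Lipschitz constant $C(\theta+N^{-1/2})$ on bounded sets. The difference of expectations equals

$$
\partial\Phi(EW)(EW-EW')+\frac1n\sum_i\int\{G_i(\varphi)\pi-G_i(\varphi')\pi'\}\,dz.
$$

The last term is $O(\theta^2+\theta N^{-1/2})$. Since $|EW-EW'|\le C\theta$, the result follows. ∎

In our applications every local average is bounded by $C\hat g_j$, and $\Phi$ contains the factor $\chi(S_j)$. So $\Phi$ can be cut off smoothly to have bounded derivatives. Observations on which we condition merely shift its argument by $O(1/N)$.

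Define the symmetric linear operator

$$
JA=\int\rho_0g_0\,\Sigma A\dot\mu\dot\mu^\top\,du.
$$

The matrix $\Sigma$ is continuous and positive definite on $D$. By (C3), therefore, $\langle A,JA\rangle\ge c_0|A|^2$ for some $c_0>0$.

**Lemma 4.2.** *We have $|E\Psi_n(A)-E\Psi_n(0)+JA|\le\{C\delta+o(1)\}\delta$.*

*Proof.* Fix $j$ and drop it from $R^j$ and $\ell^j$. Write $r_i=r_A(U_i)$, and similarly for the other conditional moments. Given the $U$'s,

$$
E(V_iF_{i'}^\top F_k)=r_i\mu_{i'}^\top\mu_k+1_{i=i'}\Xi_i\mu_k+1_{i=k}\Xi_i\mu_{i'}+1_{i'=k}r_i\sigma_k^2+1_{i=i'=k}\Theta_i.
$$

Hence $E\Psi_n(A)=I_1+\cdots+I_5$, where the five terms are the expectations of $\tau_j\rho_j$ times, respectively,

$$
\begin{gathered}
\sum_{i,i',k}R_{ii'}r_i\mu_{i'}^\top\mu_k\ell_k^\top,\qquad
\sum_{i,k}R_{ii}\Xi_i\mu_k\ell_k^\top,\qquad
\sum_{i,i'}R_{ii'}\Xi_i\mu_{i'}\ell_i^\top,\\
\sum_{i,k}R_{ik}r_i\sigma_k^2\ell_k^\top,\qquad
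\sum_iR_{ii}\Theta_i\ell_i^\top.
\end{gathered}
$$

At $A=0$, only $I_1$ and $I_4$ can be nonzero.

For $I_2$, use $\sum_iR_{ii}=\chi(S_j)+O(1/N)$ and $\sum_k\ell_k\mu_k^\top=\chi(S_j)\dot\mu_A(U_j)+O(h)$. With (3.1) and (3.2), these give $I_2=-JA+O(\delta^2)+o(1)\delta$.

For $I_3$, replace $\mu_{i'}$ by $\mu_{i'}-\mu_j=O(h)$. Then (3.3) gives $I_3=O(\delta/N)$.

For $I_5$, replacing $\Theta_i$ by $\Theta_j$ costs $O(\delta/N)$. The variable $Nh\rho_j\sum_iR_{ii}\ell_i$ is a smooth function of local averages, and it changes sign when all the $z_{ij}$ do. Given $U_j=u$, apply Lemma 4.1 with $\pi(z)=g_A(u+hz)$ and $\pi'(z)=g_A(u-hz)$. It shows that the conditional mean of this variable is $O(h)$. Thus $I_5=O(\delta/N)$.

For $I_1$ and $I_4$, condition on $U_j=u$ and put

$$
\bar r(z)=\{r_A(u+hz)-r_A(u)\}/h,\qquad\bar\mu(z)=\{\mu_A(u+hz)-\mu_A(u)\}/h.
$$

Since $R$ and $\ell$ annihilate constants, the integrand of $I_1$ is $h^2$ times a smooth function of the local averages of $K\zeta\zeta^\top$, $K\zeta\bar r^\top$, $K\zeta\bar\mu^\top$ and $K\bar r\bar\mu^\top$. The integrand of $I_4$ is $N^{-1}$ times a smooth function of these and the averages of $K^2\sigma_A^2\zeta\bar r^\top$ and $K^2\sigma_A^2\zeta\zeta^\top$.

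All these functions, and $g_A$, change by $O(\delta)$ between $0$ and $A$. Lemma 4.1 gives $I_1(A)-I_1(0)=O(\delta h^2)$ and $I_4(A)-I_4(0)=O(\delta/N)$. ∎

To describe the bias at $A=0$, let $\gamma=\nabla\log g_0$ and

$$
\kappa_2=\tfrac13\!\int\! z_1^4K,\quad\nu_0=\!\int\! K^2,\quad\nu_1=\!\int\! z_1^2K^2,\quad\nu_2=\tfrac13\!\int\! z_1^4K^2,\quad\alpha=\nu_2-\frac{\nu_1\kappa_2}{\kappa_1}.
$$

For a component of $r$ with Hessian $H=H(u)$, put $\tilde H=H+\frac12(\operatorname{tr}H)I$. The corresponding rows of the $(p-d)\times d$ matrices $\beta_1$ and $\beta_2$ are the transposes of

$$
\sum_k\int\rho_0g_0\Big\{\frac{\kappa_2}2\operatorname{tr}(H\nabla^2\mu^{(k)})+\frac{\kappa_2-\kappa_1^2}4\operatorname{tr}H\,\operatorname{tr}\nabla^2\mu^{(k)}\Big\}\nabla\mu^{(k)}\,du\tag{4.1}
$$

and

$$
\begin{aligned}
\int\Big[&\frac{\tilde H}{\kappa_1}\Big\{\rho_0(\nu_2\nabla\sigma^2+\alpha\sigma^2\gamma)-\frac\alpha3\nabla(\rho_0\sigma^2)\Big\}\\
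&-\frac{\rho_0\operatorname{tr}H}2\{\nu_1\nabla\sigma^2+(\nu_1-\nu_0\kappa_1)\sigma^2\gamma\}\Big]du.
\end{aligned}\tag{4.2}
$$

**Lemma 4.3.** *We have $E\Psi_n(0)=h^4\{\beta_1+o(1)\}+(h^2/N)\{\beta_2+o(1)\}$.*

*Proof.* Consider one component of $r$. Since $R$ annihilates affine functions, we may replace $r(u+hz)$ in $I_1$ and $I_4$ by $h^2Q(u,z)$, where

$$
Q(u,z)=\int_0^1(1-t)\,z^\top H(u+thz)z\,dt.
$$

The same replacement applies to $\mu_{i'}$ in $I_1$. Hence $h^{-4}\sum_{i,i'}R_{ii'}r_i\mu^{(k)}_{i'}$ is bounded. On the event (3.2), it is within $o(1)$ of the covariance under $K$ of $\frac12z^\top H(U_j)z$ and $\frac12z^\top\nabla^2\mu^{(k)}(U_j)z$. This covariance is the expression in braces in (4.1), so $I_1(0)=h^4\{\beta_1+o(1)\}$.

For $I_4$, the term $i=j$ vanishes because $Q(u,0)=0$. For $i\ne j$, condition on $U_j=u$ and $U_i=u+hz$. With $\zeta=(1,z^\top)^\top$ and $S_j^*=N^{-1}\sum_kK_{kj}^2\sigma^2(U_k)\zeta_{kj}\zeta_{kj}^\top$, we obtain

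$$
I_4(0)=\frac{n-1}n\,\frac hN\iint Q(u,z)\lambda(u,z)^\top dz\,du,\tag{4.3}
$$

where

$$
\lambda(u,z)=\tau(u)g_0(u)g_0(u+hz)K(z)\,E\Big[\frac{\rho_j\chi^2(S_j)}{\hat g_j}\Pi S_j^{-1}\{K(z)\sigma^2(u+hz)I-S_j^*S_j^{-1}\}\zeta\Big]
$$

and the expectation is conditional. Define $\bar\lambda$ by replacing each local average here by its integral against $g_0(u+hx)\,dx$.

The bracket changes sign when $z$ and all the $z_{kj}$ change sign, with the values of $\sigma^2$ held fixed. For $|u-u'|\le2h$, compare the design about $u$ with the reflected design about $u'$ by Lemma 4.1, with $\theta=Ch$. The deterministic factors differ by $O(h)$, and the two conditioned observations affect the comparison by $O(h/N)$. Thus

$$
\lambda(u,z)+\lambda(u',-z)=\bar\lambda(u,z)+\bar\lambda(u',-z)+O(h^2+hN^{-1/2}).\tag{4.4}
$$

Up to $O(h^2)$, the population versions of $S_j^{-1}$ and $S_j^*$ are

$$
\frac1{g_0}\begin{pmatrix}1&-h\gamma^\top\\-h\gamma&I/\kappa_1\end{pmatrix},\qquad
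g_0\begin{pmatrix}\nu_0\sigma^2&h\nu_1e^\top\\h\nu_1e&\nu_1\sigma^2I\end{pmatrix},\qquad e=\nabla\sigma^2+\sigma^2\gamma.
$$

Multiplying out gives $\bar\lambda=\lambda_0+h\lambda_1+O(h^2)$, where $\bar K=K-\nu_1/\kappa_1$ and

$$
\begin{aligned}
\lambda_0&=\kappa_1^{-1}\rho_0\sigma^2K\bar Kz,\\
\lambda_1&=\rho_0K\{\kappa_1^{-1}\sigma^2\bar Kzz^\top\gamma+\kappa_1^{-1}(Kzz^\top-\nu_1I)\nabla\sigma^2-\sigma^2(K-\nu_0)\gamma\}.
\end{aligned}
$$

Here $\lambda_0$ is odd in $z$ and $\lambda_1$ is even.

In (4.3), substitute $w=u+thz$ and average over $z$ and $-z$. This replaces $\lambda$ by $\frac12\{\lambda(w-thz,z)+\lambda(w+thz,-z)\}$. By (4.4), this average is

$$
h\{\lambda_1(w,z)-t(z^\top\nabla_w)\lambda_0(w,z)\}+o(h).
$$

It follows that

$$
I_4(0)=\frac{h^2}N\Big[\iint z^\top H(w)z\,\Big\{\frac12\lambda_1-\frac16(z^\top\nabla_w)\lambda_0\Big\}^\top dz\,dw+o(1)\Big].
$$

Spherical symmetry gives $\frac12\int(z^\top Hz)zz^\top K\,dz=\kappa_2\tilde H$, and the same identity with $K^2$ and $\nu_2$. Carrying out the $z$ integral yields (4.2). ∎

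## 5. Consistency and convergence rate

We can now prove the main result. Recall $a_n$ from (1.2).

**Theorem 5.1.** *Suppose that (C1)–(C5) hold. There is $\delta_0>0$ such that, with probability tending to one, a stationary $B_A$ with $|A|\le\delta_0$ exists. Every measurable choice $\hat B=B_{\hat A}$ of such a point satisfies*

$$
J\hat A=h^4\beta_1+\frac{h^2}{nh^d}\beta_2+\frac{Z_{1n}}{\sqrt n}+\frac{Z_{2n}}{nh^{d/2+1}}+o_P(a_n).\tag{5.1}
$$

*Here $\beta_1,\beta_2$ are given by (4.1) and (4.2), and $Z_{1n},Z_{2n}$ are asymptotically independent and normal as in Lemma 3.3. In particular,*

$$
|\hat B\hat B^\top-B_0B_0^\top|=O_P(a_n).
$$

*Proof.* By Lemmas 3.2 and 4.2, uniformly in $|A|\le\delta_1$,

$$
|\Psi_n(A)-\Psi_n(0)+JA|\le\{C|A|+o_P(1)\}|A|.\tag{5.2}
$$

By Lemmas 3.3 and 4.3, $\Psi_n(0)$ equals the right side of (5.1). So $\Psi_n(0)=O_P(a_n)$, and $a_n\to0$ by (C5).

Choose $\delta_0\le\delta_1$ with $C\delta_0\le c_0/4$. With probability tending to one,

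$$
\langle A,\Psi_n(A)\rangle\le|A|\,|\Psi_n(0)|-c_0|A|^2/2\qquad\text{for }|A|\le\delta_0,
$$

and the right side is negative on the boundary sphere. By Brouwer's theorem, $\Psi_n$ has a zero in the ball. Every such zero satisfies $|\hat A|\le2|\Psi_n(0)|/c_0$. Substitution in (5.2) gives $J\hat A=\Psi_n(0)+o_P(a_n)$, which is (5.1). The last assertion follows from (2.4). ∎

The theorem covers every consistent sequence of fixed points of the algorithm of Yin and Li (2011). At their bandwidth $h\propto n^{-1/(d+4)}$, it removes the logarithm from (1.1). This gives $\sqrt n$-consistency for $d=4$, which their discussion mentions but (1.1) does not imply.

Next we show that the iteration with refreshed weights attains (5.1), even at bandwidths so small that the local slopes are inconsistent.

**Theorem 5.2.** *Suppose that (C1)–(C5) hold and that an initial estimate of the subspace has error $O_P(n^{-b})$ for some $b>0$. Run $t_n$ cycles with bandwidth $h$, refreshing the weights after each. If $t_n/\{(1+\eta)\log n\}\to\infty$, the result satisfies (5.1).*

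*Proof.* Choose $0<b'<b$ with $a_nn^{b'}\to0$, and consider a cycle started at $|A|\le n^{-b'}$. Write $\tilde B=B_A(I+\Delta_1/h)+\bar B_A\Delta_2$, and let $\Delta$ stack $\Delta_1$ over $\Delta_2$. When the cutoffs are inactive, the normal equations are

$$
\mathcal H\Delta:=\frac1n\sum_j\tau_j\rho_jG_j\Delta b_jb_j^\top=\begin{pmatrix}0\\\Psi_n(A)\end{pmatrix}.
$$

Here $G_j$ is the $w_{ij}$-weighted second moment matrix of $(z_{ij}^\top,(V_i-V_j)^\top)^\top$. Where the cutoffs are nonzero, $G_j$ equals $\operatorname{diag}\{\kappa_1I,\Sigma_A(U_j)+\xi_j\xi_j^\top\}$ up to $O(h+N^{-1/2})$ in every $L^q$. By (3.5) and Lemma 3.1, the off-diagonal blocks of $\mathcal H$ are uniformly $O_P\{n^\vartheta(1+\eta)(h+N^{-1/2})\}$ for every $\vartheta>0$.

Put $\mathcal M=\dot\mu\dot\mu^\top+\eta\nu_1\sigma^2I/(\kappa_1^2g_0)$. By (3.2) and (3.5), the means of the diagonal blocks are, up to $o(1+\eta)$, the operators

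$$
\mathcal H_1\Delta_1=\kappa_1\Delta_1\int\rho_0g_0\mathcal M\,du,\qquad\mathcal H_2\Delta_2=2\int\rho_0g_0\Sigma\Delta_2\mathcal M\,du.
$$

Deleting one observation changes each affected $G_j$ by $O_*(1/N)$. With (3.6), it changes $\mathcal H$ by $O\{(1+\eta)/(nh)\}$ in every $L^q$. So (3.8) and Lemma 3.1 give $\mathcal H-E\mathcal H=o_P(1+\eta)$ uniformly.

We claim that all eigenvalues of $\mathcal H_1$ and $\mathcal H_2$ have exact order $1+\eta$. For $u\in D$, let $\phi(u')=\int|F-\mu(u)|\,dP_{u'}$. By (C2), for $|v|\le1$,

$$
|\mu(u+v)-\mu(u-v)|\le\phi(u+v)+\phi(u-v)\le2\sigma(u)+C|v|^2.
$$

Optimizing over $|v|$ gives $|\dot\mu|^2\le C\sigma$. By (C3), $\int\rho_0\sigma^2$ is bounded away from zero, and the claim follows.

Solving the normal equations now gives, uniformly in $A$,

$$
\Delta_2=\mathcal H_2^{-1}\Psi_n(A)+\frac{o_P(1)|\Psi_n(A)|}{1+\eta},\qquad\frac{|\Delta_1|}h=O_P(n^\vartheta)(1+\sqrt\eta)|\Delta_2|=o_P(1)
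$$

for small $\vartheta$. The new subspace is spanned by $B_A+\bar B_A\Delta_2(I+\Delta_1/h)^{-1}$. Its coordinate is therefore $A^+=A+\Delta_2+o_P(1)|\Delta_2|$.

Let $A^*=J^{-1}\Psi_n(0)$. By (5.2),

$$
A^+-A^*=(I-\mathcal H_2^{-1}J)(A-A^*)+\frac{o_P(1)(|A-A^*|+|A^*|)}{1+\eta}.
$$

Since $2J\preceq\mathcal H_2\preceq C(1+\eta)J$, the linear part has norm at most $1-c/(1+\eta)$ in the inner product defined by $J$. With probability tending to one, the iterates thus stay in $\{|A|\le n^{-b'}\}$ and satisfy

$$
|A^{(t)}-A^*|\le Ce^{-ct/\{2(1+\eta)\}}+o_P(1)|A^*|\qquad\text{for all }t.
$$

At $t=t_n$ this is $o_P(a_n)$. ∎

The outer product of gradients ensemble of Yin and Li (2011) provides an initial estimate. Apply the second line of (3.5) in dimension $p$, with bandwidth $h_0\propto n^{-1/(p+4)}$. It shows that the outer product matrix is within $O_P(h_0)$ of $B_0E\{\rho(g(X))\dot\mu\dot\mu^\top\}B_0^\top$. In the setting of Lemma 2.1, the proof of that lemma bounds the $d$th eigenvalue of this matrix away from zero for small $v_0$ and large $m$. So $b=1/(p+4)$ is available.

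## 6. Choice of bandwidth and sharpness

**Theorem 6.1.** *Let $\hat B$ be either of the estimators of Section 5.*

(1) *Under (C1)–(C4), the bandwidth $h\propto n^{-1/\max(8,d+2)}$ gives*

$$
|\hat B\hat B^\top-B_0B_0^\top|=O_P\big(n^{-\min\{1/2,\,4/(d+2)\}}\big).\tag{6.1}
$$

*If $d\le5$, any bandwidth satisfying (C5), $nh^8\to0$ and $nh^{d+2}\to\infty$ gives $\sqrt nJ\hat A=Z_{1n}+o_P(1)$.*

(2) *For all $p>d\ge3$ and all $K,\rho$ satisfying (C4), there is a $C^\infty$ regression with bounded predictors that has the following property. For every ensemble that is nonconstant on the range of $Y$, and every bandwidth sequence satisfying (C5), the ratio $|\hat B\hat B^\top-B_0B_0^\top|/a_n$ is bounded away from zero in probability. In particular, no such bandwidth improves the rate (6.1), and none gives $\sqrt n$-consistency when $d\ge7$.*

*Proof.* (1) Both statements follow from (5.1), since $a_n=h^4(1+\eta)+n^{-1/2}(1+\sqrt\eta)$.

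(2) Let $g_0$ be a smooth, compactly supported, spherical density with $g_0(0)>v_0$, whose radial derivative is negative where $0<g_0<g_0(0)$. Let $X=(U^\top,V^\top)^\top$, where $U$ has density $g_0$ and $V$ is $(u_1u_2,0,\ldots,0)^\top$, evaluated at $u=U$, plus independent centered noise with a smooth, compactly supported density. Define

$$
L=\{\alpha\rho(g_0)-\nu_2g_0\rho'(g_0)\}\gamma,
$$

extended by zero where $g_0\le v_0$. This radial vector field is smooth. It is not identically zero, since otherwise $\nu_2v\rho'(v)=\alpha\rho(v)$ on $(0,g_0(0))$, and $\rho(v_0)=0$ would force $\rho$ to vanish there.

Let $Y\in\{0,1\}$, with $P(Y=1|X)=\frac14+\theta\varphi(U)$. Here $\varphi$ is smooth and compactly supported, and on the support of $g_0$,

$$
\varphi(u)=|u|^2+u_1u_2+u_3+tL_1(u).
$$

We first take $t>0$ small and then $\theta>0$ small. Every nonconstant ensemble is an affine function of $y$ and gives the same estimator as $F(y)=y$, so we use the latter. The Hessian of $\varphi$ is nonsingular on the support of $g_0$ for small $t$. Hence the structural dimension is $d$, and (C1)–(C3) hold. Also $\Gamma_1\ne0$ and $\Gamma_2\ne0$.

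The first component of $r$ has Hessian $H=e_1e_2^\top+e_2e_1^\top$, which has trace zero. By (4.1),

$$
(\beta_1)_{13}=\theta^2\kappa_2\int\rho_0g_0\,(\partial_1\partial_2\varphi)(\partial_3\varphi)\,du=\theta^2\kappa_2\Big\{\int\rho_0g_0\,du+O(t)\Big\}\ne0.
$$

Integration by parts in (4.2) shows that the first row of $\beta_2$ is $\kappa_1^{-1}(H\int\sigma^2L\,du)^\top$. Thus $(\beta_2)_{13}=0$. Since $\sigma^2=\frac3{16}+\frac12\theta\varphi-\theta^2\varphi^2$, parity gives

$$
(\beta_2)_{12}=\frac{\theta t}{2\kappa_1}\int L_1^2\,du+O(\theta^2)\ne0.
$$

So $\beta_1$ and $\beta_2$ are linearly independent.

By (5.1), every subsequence has a further subsequence along which $J\hat A/a_n$ converges in law to $c_1\beta_1+c_2\beta_2+c_3Z_1+c_4Z_2$. The $c_i$ are nonnegative and sum to one, and $Z_1,Z_2$ are independent normal matrices with nonzero covariances. If $c_3+c_4>0$, this limit has no atom. Otherwise it is a nonzero constant. This proves the claim about the ratio.

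Finally, $a_n\ge n^{-1/2}$. If $h\ge n^{-1/(d+2)}$, then $h^4\ge n^{-4/(d+2)}$. If not, then $h^2/(nh^d)\ge n^{-4/(d+2)}$. ∎

## 7. Discussion

The expansion (5.1) explains why six is the critical dimension. The smoothing bias is $O(n^{-1/2})$ only if $h=O(n^{-1/8})$. The second bias and the quadratic noise take over once $nh^{d+2}$ becomes small. Both requirements can be met exactly when $d+2\le8$. For $d\ge6$, the best bandwidth has the order at which the individual local slopes cease to be consistent, well below the customary $n^{-1/(d+4)}$.

The lower bound in Theorem 6.1 concerns the RMAVE ensemble within the range (C5), and is not a minimax bound over all estimators. Particular models can also be more favorable. If $r$ is affine, then $I_1(0)=I_4(0)=0$ exactly, and both biases disappear. This parallels the double robustness noted by Ma and Zhu (2012).

We have taken $d$ as known and have not revisited order determination. We have also not proved convergence of the version of the algorithm that freezes the weights during an inner loop. Theorem 5.1 describes its consistent fixed points, while Theorem 5.2 covers the output when the weights are refreshed after each cycle.
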